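\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{deff}{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\core}{core}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}
\title{A short proof of the core characterization\\ for nonlinear optimization games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Du, Fang, Liu, Lu and Wu characterized the core of packing games with an individually subadditive objective function. Their proof obtains the existence of a core member from the strong duality theorem of linear programming. We prove their theorem in full without that theorem, Farkas' lemma, separation or fixed points. We choose a largest payoff vector that the grand coalition can afford, and one weighted average shows that it lies in the core. The same argument gives a greedy formula for a core member and applies to the approximate core.
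\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

This note gives a short, self-contained proof of Theorem~\ref{thm:main} in Section~\ref{subsec:main}, which is the main theorem of \citet{du2026}. It concerns the game on the players $[n]:=\{1,\dots,n\}$ in which a coalition $w\in\BB^n:=\{0,1\}^n$ is worth
\begin{equation}\label{eq:game}
\nu_{X,f}(w):=\sup_{x\in X}\left[f(x): Ax\le w\right].
\end{equation}
Here $A$ is a binary matrix, and both the domain $X\subseteq\R^m_+$ and the objective $f$ may be nonlinear.\footnote{\citet{du2026} write a maximum. We do not need to assume that it is attained.} The \emph{core} consists of the divisions of $\nu_{X,f}(\one_n)$ that give every coalition at least its worth:
\[
\core(\nu_{X,f}):=\left\{y\in\R^n: \one_n^Ty=\nu_{X,f}(\one_n),\ w^Ty\ge\nu_{X,f}(w),\ \forall w\in\BB^n\right\}.
\]
For individually subadditive $f$, the theorem says that the core is non-empty exactly when a certain linear program (LP) has the value $\nu_{X,f}(\one_n)$, and that the core is then the optimal set of the dual LP.

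Results of this kind go back to \citet{bondareva1963} and \citet{shapley1967} for general games, and to \citet{owen1975} for linear production games. For linear $f$, the theorem is due to \citet{samet1984} when $X=\R^m_+$ and to \citet{deng1999} when $X=\BB^m$. The only proof of the general case that we know is that of \citet{du2026}. It shows that the coalition inequalities define the dual feasible region, and then invokes strong LP duality.

That last citation carries the difficulty. When $X=\R^m_+$ and $f$ is linear, the theorem asserts the very instance of strong duality that is cited, and this instance already implies von Neumann's minimax theorem (Section~\ref{subsec:apps}). Written out along the standard route, the known proof therefore has three more stages:
\begin{enumerate}[(1)]
\item finitely generated cones are closed;
\item a nearest-point argument gives Farkas' lemma;
\item Farkas' lemma, applied to a combined primal-dual system, gives strong duality after a case distinction.
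\end{enumerate}
See \citet{kager2022} for a short treatment of the first two stages and \citet{stengel2024} for the third. Other elementary routes to duality, minimax or core existence use perturbation \citep{forsgren2014}, Fourier--Motzkin elimination \citep{voorneveld2024}, induction over submatrices \citep{loomis1946}, or fixed points \citep{forand2017}.

Our proof replaces all three stages by one averaging argument, and it cites no lemma. It has two steps. Step~1 is the easy part. It condenses the weak-duality reasoning of \citet{deng1999} and \citet{du2026}, and we claim no novelty for it. Step~2, which produces a core member, is our contribution. Thus the saving is in the complete argument: a reader who takes strong duality for granted needs only Step~1.

We have not seen Step~2 elsewhere, but its ingredients have precedents. The function that it averages is the usual Lagrangian. Choosing an extremal object and showing that it must be the desired linear one follows the proof of the Hahn--Banach theorem through minimal sublinear functionals \citep[see][]{simons2008}. Looking for a single player who can be paid more is a fractional analogue of looking for a vertex covered by every maximum matching, as in the proofs of K\H{o}nig's theorem by \citet{decaen1988} and \citet{rizzi2000}.

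Section~\ref{sec:prelim} fixes notation, and Sections~\ref{subsec:relax}--\ref{subsec:main} contain the whole proof. The remainder of Section~\ref{sec:games} gives consequences and an example. Section~\ref{sec:further} treats the approximate core, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and notations}\label{sec:prelim}

Vectors are columns, and inequalities between them are coordinate-wise. The index $i\in[n]$ refers to a player (a row of $A$), and $j\in[m]$ to an activity (a column of $A$). The corresponding unit vectors are $\ee_i\in\R^n$ and $\ee_j\in\R^m$. We write $\zero_n$ and $\one_n$ for the constant vectors of length $n$ with entries $0$ and $1$.

\section{Nonlinear games}\label{sec:games}

We work under the hypotheses of \citet{du2026}:
\begin{enumerate}[(a)]
\item $A\in\BB^{n\times m}$ has no zero column;
\item $\{\zero_m,\ee_1,\dots,\ee_m\}\subseteq X\subseteq\R^m_+$;
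\item $f:X\to\R$ satisfies $f(\zero_m)=0$ and is \emph{individually subadditive}, that is,
\[
f(x)\le F(x):=c^Tx,\ \forall x\in X,\qquad\text{where } c:=(f(\ee_1),\dots,f(\ee_m))^T.
\]
\end{enumerate}

\subsection{Relaxation and affordability}\label{subsec:relax}

The function $F$ is their \emph{basis-linear relaxation} of $f$. It defines the relaxed game
\begin{equation}\label{eq:lp}
\nu_{\R^m_+,F}(w):=\max_{x\in\R^m_+}\left[c^Tx: Ax\le w\right].
\end{equation}
By (a), every feasible $x$ lies in $[0,1]^m$, so both games take finite values. Put
\[
v:=\nu_{X,f}(\one_n),\qquad s(x):=\one_n-Ax,
\]
\[
P:=\{x\in\R^m_+: s(x)\ge\zero_n\},\qquad D:=\{y\in\R^n_+: A^Ty\ge c\}.
\]
Thus $P$ and $D$ are the feasible regions of the LP (\ref{eq:lp}) at $w=\one_n$ and of its dual.

\begin{deff}[Affordable vector]\label{def:afford}
A vector $y\in\R^n_+$ is \emph{affordable} if
\begin{equation}\label{eq:afford}
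c^Tx+y^Ts(x)\le v,\quad\forall x\in P.
\end{equation}
\end{deff}

One may read $s_i(x)$ as the idle time of player $i$ under the plan $x$. Then (\ref{eq:afford}) says that, under every plan, the budget $v$ pays for the activities at the rates $c$ and for idle time at the rates $y$. The idea of the proof is this. If no rate $y_i$ can be raised, then each player is partly idle in some plan that nearly exhausts the budget. An average of these plans leaves all players partly idle at once. There is then room to add any activity, and adding an underpaid one would break the budget.

\subsection{Full characterization of core}\label{subsec:main}

\begin{thm}[{\citealp[Theorem~1]{du2026}}]\label{thm:main}
Let the game (\ref{eq:game}) satisfy (a)--(c).
\begin{enumerate}[(i)]
\item $\core(\nu_{X,f})\ne\emptyset$ if and only if $\nu_{X,f}(\one_n)=\nu_{\R^m_+,F}(\one_n)$.
\item If the core is non-empty, then
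\[
\core(\nu_{X,f})=\argmin_{y\in\R^n_+}\left[\one_n^Ty: y^TA\ge(f(\ee_1),\dots,f(\ee_m))\right].
\]
\item If $X=\BB^m$ and the core is non-empty, then the LP (\ref{eq:lp}) at $w=\one_n$ has an integer optimal solution.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1: necessity in (i), and parts (ii) and (iii).}
If $y\in D$, $x\ge\zero_m$ and $Ax\le w$, then $c^Tx\le y^TAx\le w^Ty$. Together with (b) and (c), this gives
\begin{equation}\label{eq:chain}
\nu_{X,f}(w)\le\nu_{\R^m_+,F}(w)\le w^Ty,\quad\forall w\in\BB^n,\ \forall y\in D.
\end{equation}
Conversely, a vector $y$ satisfying all coalition inequalities lies in $D$, since $y_i\ge\nu_{X,f}(\ee_i)\ge f(\zero_m)=0$ and $y^TA\ee_j\ge\nu_{X,f}(A\ee_j)\ge f(\ee_j)=c_j$. Hence
\begin{equation}\label{eq:core}
\core(\nu_{X,f})=\{y\in D:\one_n^Ty\le v\}.
\end{equation}
If this set is non-empty, then (\ref{eq:chain}) at $w=\one_n$ forces $v=\nu_{\R^m_+,F}(\one_n)=\min_{y\in D}\one_n^Ty$. This gives necessity in (i), and with (\ref{eq:core}) it gives (ii). If moreover $X=\BB^m$, then $f(x^*)=v$ for some $x^*\in\BB^m\cap P$, and $c^Tx^*\ge v=\nu_{\R^m_+,F}(\one_n)$ gives (iii).

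\medskip\noindent
\textbf{Step 2: sufficiency in (i).}
Let $v=\nu_{\R^m_+,F}(\one_n)$, so that $\zero_n$ is affordable. Taking $x=\zero_m$ in (\ref{eq:afford}) shows that every affordable $y$ has $\one_n^Ty\le v$. The affordable vectors therefore form a non-empty, closed and bounded set. Choose one, $y$, with the largest coordinate sum. By (\ref{eq:core}) it suffices to show that $y\in D$.

Suppose instead that $c_j-y^TA\ee_j=n\varepsilon$ for some $j$ and some $\varepsilon>0$. Write $g(x):=c^Tx+y^Ts(x)$. For each $i$ the vector $y+\varepsilon\ee_i$ is not affordable, so there is $x^i\in P$ with
\[
g(x^i)+\varepsilon s_i(x^i)>v.
\]
Since $g(x^i)\le v$, we have $s_i(x^i)>0$. Let $z$ be the average of the points $x^i$ with weights $\delta/s_i(x^i)$, where $\delta>0$ makes the weights sum to $1$. As $s$ and $g$ are affine and $s\ge\zero_n$ on $P$,
\[
s(z)\ge\delta\one_n\qquad\text{and}\qquad g(z)+n\varepsilon\delta>v.
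\]
The first inequality gives $z+\delta\ee_j\in P$, because $A\ee_j\le\one_n$. The second says that $g(z+\delta\ee_j)>v$, because the coefficient of $x_j$ in $g$ is $c_j-y^TA\ee_j=n\varepsilon$. So $y$ is not affordable, a contradiction.
\end{proof}

\subsection{Immediate applications}\label{subsec:apps}

Two consequences show how much any proof of Theorem~\ref{thm:main} must establish.
\begin{itemize}
\item Take $X=\R^m_+$ and $f(x)=c^Tx$ with $c\in\R^m$ arbitrary. The games (\ref{eq:game}) and (\ref{eq:lp}) coincide, so (i) and (ii) give
\begin{equation}\label{eq:duality}
\max_{x\in P}c^Tx=\min_{y\in D}\one_n^Ty.
\end{equation}
This identity is an input to the proof of \citet{du2026}. Here it is a corollary.
\item The restriction to binary matrices does not make (\ref{eq:duality}) trivial. Its case $c=\one_m$ implies the minimax theorem of \citet{neumann1928} for all real matrices; see Appendix~\ref{app:minimax}.
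\end{itemize}

\subsection{An equivalent characterization}\label{subsec:greedy}

The vector $y$ in Step~2 can also be found by raising one coordinate at a time, which removes even the appeal to compactness. The rule resembles the greedy construction of \citet{shapley1971} for convex games.

\begin{prop}\label{prop:greedy}
Under (a)--(c), the core is the set of coordinate-wise maximal affordable vectors. If $v=\nu_{\R^m_+,F}(\one_n)$, then the lexicographically largest core member is given by
\begin{equation}\label{eq:greedy}
y_i=\inf_{x\in P}\left[\frac{v-c^Tx-\sum_{k<i}y_ks_k(x)}{s_i(x)}: s_i(x)>0\right],\quad i=1,\dots,n.
\end{equation}
\end{prop}

\begin{proof}
To place $y$ in the core, Step~2 used only that $y$ is affordable and that no $y+\varepsilon\ee_i$ with $\varepsilon>0$ is. So maximal affordable vectors lie in the core. Conversely, a core member $y$ lies in $D$, whence $c^Tx+y^Ts(x)\le\one_n^Ty=v$ on $P$. It is thus affordable, and it is maximal because no affordable vector has sum above $v$.

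Now let $v=\nu_{\R^m_+,F}(\one_n)$, so that $\zero_n$ is affordable. Suppose inductively that $(y_1,\dots,y_{i-1},0,\dots,0)$ is affordable. The ratios in (\ref{eq:greedy}) are then non-negative, and $x=\zero_m$ supplies one of them. Their infimum is the largest $t$ for which $(y_1,\dots,y_{i-1},t,0,\dots,0)$ is affordable. Lowering coordinates within $\R^n_+$ preserves affordability, so (\ref{eq:greedy}) yields the lexicographically largest affordable vector. This vector is maximal, and the claim follows from the first part.
\end{proof}

\subsection{A concrete example}\label{subsec:example}

Let $A$ be the incidence matrix of the path with edges $\{1,2\},\{2,3\},\{3,4\}$, let $X=\BB^3$, and let
\[
f(x)=x_1+3x_2+x_3-x_1x_3.
\]
Then $v=3$, and $P$ is the convex hull of $\zero_3,\ee_1,\ee_2,\ee_3$ and $\ee_1+\ee_3$. Checking (\ref{eq:afford}) at these five points shows that $y\in\R^4_+$ is affordable exactly when
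\[
y_1=y_4=0,\qquad y_2\le2,\qquad y_3\le2,\qquad y_2+y_3\le3.
\]
The maximal such vectors form the segment from $(0,2,1,0)$ to $(0,1,2,0)$, which is therefore the core. Formula (\ref{eq:greedy}) returns the first endpoint. If the coefficient of $x_2$ is lowered to $1$, then $v=1<2=F(\ee_1+\ee_3)$. In that case no vector is affordable and the core is empty.

\section{Further results}\label{sec:further}

For $\gamma\ge1$, the \emph{$\gamma$-core} is defined like the core, with the equation $\one_n^Ty=v$ replaced by $\one_n^Ty\le\gamma v$. Changing the budget in our proof recovers \citet[Theorem~10(i)]{du2026}.

\begin{thm}\label{thm:approx}
Under (a)--(c), the $\gamma$-core of $\nu_{X,f}$ equals $\{y\in D:\one_n^Ty\le\gamma v\}$. It is non-empty if and only if $\nu_{\R^m_+,F}(\one_n)\le\gamma v$.
\end{thm}

\begin{proof}
By Step~1, the coalition inequalities define $D$. This gives the first claim, and (\ref{eq:chain}) then gives necessity. For sufficiency, replace $v$ by $\gamma v$ in (\ref{eq:afford}). The vector $\zero_n$ is again affordable, so Step~2 produces $y\in D$ with $\one_n^Ty\le\gamma v$.
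\end{proof}

The $\gamma$-core can be larger than the dual optimal set, with which \citet[Theorem~10(ii)]{du2026} identify it. For $n=m=1$, $A=(1)$, $X=\BB$, $f(x)=x$ and $\gamma=2$, the two sets are $[1,2]$ and $\{1\}$. This does not affect Theorem~\ref{thm:main}.

\section{Concluding remarks and open questions}\label{sec:conclusion}

The existence of a core member rests on three features of packing constraints: the empty plan leaves every player idle, plans can be averaged, and idle time common to all players can be spent on any activity. The nonlinearity of $f$ and $X$ enters only in Step~1.

We have not treated the covering and partition variants of \citet{du2026}, where the empty plan is infeasible for the grand coalition. It would also be useful to know for which matrices $A$ the $n$ ratios in (\ref{eq:greedy}) can be minimized by a direct combinatorial algorithm.

\begin{thebibliography}{99}

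\bibitem[Bondareva(1963)]{bondareva1963}
Bondareva, O.~N. (1963). Some applications of linear programming methods to the theory of cooperative games (in Russian). \emph{Problemy Kibernetiki}, 10:119--139.

\bibitem[de~Caen(1988)]{decaen1988}
de~Caen, D. (1988). On a theorem of K\H{o}nig on bipartite graphs. \emph{Journal of Combinatorics, Information and System Sciences}, 13:127.

\bibitem[Deng et~al.(1999)]{deng1999}
Deng, X., Ibaraki, T., and Nagamochi, H. (1999). Algorithmic aspects of the core of combinatorial optimization games. \emph{Mathematics of Operations Research}, 24(3):751--766.

\bibitem[Du et~al.(2026)]{du2026}
Du, D., Fang, Q., Liu, B., Lu, T., and Wu, C. (2026). Full characterization of core for nonlinear optimization games. arXiv:2601.13124.

\bibitem[Forand and Uyanik(2017)]{forand2017}
Forand, J.~G. and Uyanik, M. (2017). Fixed point approaches to the proof of the Bondareva--Shapley theorem. Working paper, University of Waterloo.

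\bibitem[Forsgren and Wright(2014)]{forsgren2014}
Forsgren, A. and Wright, M.~H. (2014). An elementary proof of linear programming optimality conditions without using Farkas' lemma. arXiv:1407.1240.

\bibitem[Kager(2022)]{kager2022}
Kager, W. (2022). A short simple proof of closedness of convex cones and Farkas' lemma. arXiv:2208.11678.

\bibitem[Loomis(1946)]{loomis1946}
Loomis, L.~H. (1946). On a theorem of von Neumann. \emph{Proceedings of the National Academy of Sciences}, 32:213--215.

\bibitem[Owen(1975)]{owen1975}
Owen, G. (1975). On the core of linear production games. \emph{Mathematical Programming}, 9:358--370.

\bibitem[Rizzi(2000)]{rizzi2000}
Rizzi, R. (2000). A short proof of K\"onig's matching theorem. \emph{Journal of Graph Theory}, 33(3):138--139.

\bibitem[Samet and Zemel(1984)]{samet1984}
Samet, D. and Zemel, E. (1984). On the core and dual set of linear programming games. \emph{Mathematics of Operations Research}, 9(2):309--316.

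\bibitem[Shapley(1967)]{shapley1967}
Shapley, L.~S. (1967). On balanced sets and cores. \emph{Naval Research Logistics Quarterly}, 14:453--460.

\bibitem[Shapley(1971)]{shapley1971}
Shapley, L.~S. (1971). Cores of convex games. \emph{International Journal of Game Theory}, 1:11--26.

\bibitem[Simons(2008)]{simons2008}
Simons, S. (2008). \emph{From Hahn--Banach to Monotonicity}. Lecture Notes in Mathematics 1693, second edition. Springer.

\bibitem[von Neumann(1928)]{neumann1928}
von Neumann, J. (1928). Zur Theorie der Gesellschaftsspiele. \emph{Mathematische Annalen}, 100:295--320.

\bibitem[von Stengel(2024)]{stengel2024}
von Stengel, B. (2024). Zero-sum games and linear programming duality. \emph{Mathematics of Operations Research}, 49:1091--1108.

\bibitem[Voorneveld(2024)]{voorneveld2024}
Voorneveld, M. (2024). Von Neumann's minimax theorem through Fourier--Motzkin elimination. arXiv:2408.11504.

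\end{thebibliography}

\appendix
\section{Appendix: Theorem~\ref{thm:main} implies the minimax theorem}\label{app:minimax}

This routine blow-up argument supports the second remark of Section~\ref{subsec:apps}. It plays no part in the proof of Theorem~\ref{thm:main}. The minimax theorem states that
\[
\max_p\min_q p^TMq=\min_q\max_p p^TMq
\]
for every real matrix $M$, where $p$ and $q$ range over probability vectors.

\begin{proof}[Derivation from (\ref{eq:duality})]
The inequality $\le$ is immediate. Both sides are continuous in $M$, and both commute with adding a constant to all entries and with positive scaling. We may therefore assume that all entries of $M$ lie in $\{1/N,2/N,\dots,1\}$ for some positive integer $N$.

Form a binary matrix $A$ by replacing each entry $M_{k\ell}$ with an $N\times N$ circulant block that has $NM_{k\ell}$ ones in every row and column. This matrix has no zero column. By (\ref{eq:duality}) with $c=\one_m$, there are non-negative vectors $x$ and $y$ with a common sum $t\ge1$ such that $Ax\le\one_n$ and $A^Ty\ge\one_m$. Let $q$ and $p$ be the vectors of block sums of $x/t$ and $y/t$; they are probability vectors. Averaging the inequalities within each block gives $(Mq)_k\le1/t\le(M^Tp)_\ell$ for all $k$ and $\ell$, which proves the inequality $\ge$.
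\end{proof}

\end{document}
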